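# Optimal Convergence Rates of Outer Approximation for Canonical Reverse-Polar Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bigi, Frangioni and Zhang proved the convergence of outer approximation algorithms that use an approximate oracle to minimize $dx+ew$ over two convex sets in $\mathbb R^n$ subject to $xw\ge1$. We determine the optimal rates for compact sets. We give an algorithm, based on the same oracle and on exactly solved convex subproblems, that converges without regularity or interior point assumptions. It meets the stopping test with tolerance $\delta$ after $O(\delta^{-(n-1)/2})$ oracle calls and cuts. Suppose in addition that $n\ge3$, the optimal value $\gamma^*$ is positive, and the value function is calm. Then the worst-case number of cuts has exact order $\delta^{-(n-1)/2}$ if $d\neq0$, $e\ne0$ and $(\gamma^*)^2>4de$, and exact order $\delta^{-(n-2)/2}$ otherwise. The lower bounds apply to every polyhedral outer approximation. In particular, calm reverse-polar problems can require more cuts than calm canonical DC problems, by a factor of order $\delta^{-1/2}$.

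**Keywords:** *Canonical reverse-polar problems, cutting plane algorithms, approximate oracles, complexity*

## 1 Introduction

Many nonconvex programs can be brought to the canonical DC form
$$(CDC)\qquad \min\{\,dx\mid x\in\Omega\setminus\operatorname{int}C\,\},$$
with $\Omega,C\subseteq\mathbb R^n$ convex. By expressing the reverse convex constraint through the polar set $\Gamma=C^*$, Bigi, Frangioni and Zhang [1] were led to the more general canonical reverse-polar problem
$$(CRP)\qquad \gamma^*=\min\{\,dx+ew\mid x\in\Omega,\ w\in\Gamma,\ xw\ge1\,\}.$$
Problem (CDC) corresponds to $e=0$. Their algorithms maintain a feasible value $\gamma$ and outer approximations $S\supseteq\Omega$, $Q\supseteq\Gamma$. The expensive step is a call to an oracle that approximately solves
$$\max\{\,zv-1\mid z\in S,\ v\in Q,\ dz+ev\le\gamma\,\}.\tag{1}$$
The algorithms stop when the value of (1) is known to be at most a tolerance $\delta$.

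The main result of [1] (Theorem 4.1, with the variants in Theorems 4.3–4.6) is that all cluster points of the iterates are optimal. It assumes a regularity condition, and its implementations require compact sets with the origin in their interiors. The approach is developed further in [2] and, for (CDC), in [3]. Non-regular instances of (CDC) are treated in [11]. To our knowledge, these works do not bound the number of oracle calls or cuts.

Rates are known for related problems. Vavasis [10] approximates a quadratic program with $r$ negative eigenvalues through $O(\delta^{-r/2})$ convex subproblems. Pirani [8], analysing a method of Pirani and Ulus [9], minimizes a smooth DC function with $O(\delta^{-r/2})$ exact global subproblems, where $r$ counts the curved directions of the first component. The lower bound in [8] concerns uniform approximation rather than optimization. For the form $xw$, both results have $r=n$. Finally, Dudley [4] approximates a convex body within $\delta$ using $O(\delta^{-(n-1)/2})$ inequalities, which suggests the exponent $(n-1)/2$ for (CRP).

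In this paper we replace the convergence theorem of [1] by a quantitative one. For $n\ge2$ and every feasible instance with compact sets, our algorithm converges and needs $O(\delta^{-(n-1)/2})$ calls and cuts, whatever the approximation factor of the oracle. Our main contribution is to decide when this exponent can be lowered. Call an instance *calm* if its optimal value changes by $O(|\delta|)$ when $xw\ge1$ is replaced by $xw\ge1+\delta$. For $n\ge3$ and any prescribed $(d,e)\neq0$ and $\gamma^*>0$, the worst-case number of cuts on calm instances is as follows, where $de$ is the scalar product.

| Data | Number of cuts |
|---|---|
| $d\ne0$, $e\ne0$ and $(\gamma^*)^2>4de$ | $\Theta(\delta^{-(n-1)/2})$ |
| $(\gamma^*)^2\le4de$ | $\Theta(\delta^{-(n-2)/2})$ |
| $d=0$ or $e=0$, as in (CDC) | $\Theta(\delta^{-(n-2)/2})$ |

The constants depend on the instance. One algorithm attains all three bounds without knowing $\gamma^*$. Without calmness, no exponent below $(n-1)/2$ is valid in any row. Our cuts cost more than those of [1]: they come from convex programs, which we assume to be solved exactly, rather than from line searches.

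Three ideas are borrowed. Linearizing the convex part of a quadratic form is classical, as is counting cuts by a packing argument; see [8, 10]. The coordinates $x\pm w$ are due to Minty [6]. Bounding the dimension of a monotone set through the signature of a quadratic form is an idea from optimal transport [5, 7].

Section 2 contains the notation and two geometric lemmas, and Section 3 describes the oracle. Section 4 presents the algorithm and its rates. Section 5 proves the lower bounds.

## 2 Notations and Properties

Scalar products are written by juxtaposition, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball. For $u=(x,w)$ and $u'=(x',w')$ put
$$f(u)=dx+ew,\quad q(u)=xw,\quad \langle u,u'\rangle=\tfrac12(xw'+x'w),\quad \pi u=\tfrac12(x+w).$$
Then $q(u)=\langle u,u\rangle\le|\pi u|^2$.

Our standing assumptions are that $n\ge2$, that $\Omega$ and $\Gamma$ are compact and convex, and that (CRP) is feasible. We write $X=\Omega\times\Gamma$ and $f_{\min}=\min_Xf$.

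### 2.1 The Value Function

For $\delta\in\mathbb R$ let
$$\phi(\delta)=\min\{\,f(u)\mid u\in X,\ q(u)\ge1+\delta\,\},$$
with $\min\emptyset=+\infty$. The instance is *regular* if $\phi(\delta)\to\gamma^*$ as $\delta\downarrow0$; this is condition (7) of [1]. It is *calm* if $\phi(\delta)-\phi(-\delta)=O(\delta)$ as $\delta\downarrow0$.

**Remark 2.1** Since $\phi$ is monotone, it is differentiable almost everywhere on the interval where it is finite. Thus calmness holds for almost every feasible right-hand side of the bilinear constraint.

### 2.2 Properties of Approximate Maximizers

In this subsection $R\ge1$, $0<s\le1$, and $P\subseteq RB\times RB$ is a convex set on which $q\le1+4s$. Put
$$W=\{\,u\in P\mid q(u)\ge1-3s\,\}.\tag{2}$$

**Lemma 2.1** *For $u,u'\in W$ and $t,t'\in[1,2]$,*
$$q(u-u')\ge-28s,\qquad q(tu-t'u')\ge(t-t')^2-128s.$$

*Proof:* The midpoint of $u$ and $u'$ lies in $P$, so
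$$q(u-u')=2q(u)+2q(u')-4q\big(\tfrac{u+u'}2\big)\ge-28s.$$
The second inequality follows from $|q-1|\le4s$ on $W$ and the identity
$$q(tu-t'u')=(t-t')\big(tq(u)-t'q(u')\big)+tt'q(u-u').\qquad\square$$

We use the volume bound that a ball of radius $r$ in $\mathbb R^n$ contains at most $(1+2r/\rho)^n$ points with mutual distances at least $\rho$.

**Lemma 2.2** *Let $u_1,\dots,u_N\in W$ satisfy $|\pi(u_i-u_j)|^2>s/2$ for $i\neq j$.*

*(a) We have $N\le12(7R)^ns^{-(n-1)/2}$.*

*(b) If $\gamma^2<4de$ and $|f-\gamma|\le\omega$ on $W$, then $N\le c(s+\omega)s^{-n/2}$, where $c$ depends only on $n,R,d,e,\gamma$.*

*Proof:* (a) Let $t$ run over a grid in $[1,2]$ with spacing $12\sqrt s$ and at least $1/(12\sqrt s)$ points. The points $\pi(tu_i)$ lie in $2RB$, and their squared mutual distances exceed $s/2$. For equal values of $t$ this follows from the hypothesis. For different values it follows from Lemma 2.1 and $q\le|\pi\cdot|^2$. Hence
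$$\frac N{12\sqrt s}\le\Big(1+\frac{4\sqrt2R}{\sqrt s}\Big)^n\le\Big(\frac{7R}{\sqrt s}\Big)^n.$$

(b) Put $g=(e,d)$, so that $2\langle g,u\rangle=f(u)$ and $q(g)=de$. As $\gamma^2<4de$, there is $\mu>0$ with
$$a^2+\gamma ab+(de)b^2\ge\mu(a^2+b^2)\qquad(a,b\in\mathbb R).$$
For $u,u'\in W$, $t,t'\in[1,2]$ and $\tau,\tau'\in[0,1]$, write $a=t-t'$ and $b=\tau-\tau'$. Then
$$\begin{aligned}q(tu-t'u'+bg)&=q(tu-t'u')+b\big(tf(u)-t'f(u')\big)+(de)b^2\\&\ge\mu(a^2+b^2)-128s-4\omega.\end{aligned}$$
Let $(t,\tau)$ run over a square grid with spacing $\rho$, where $\mu\rho^2=129s+4\omega$. This gives at least $N\rho^{-2}$ points $\pi(tu_i+\tau g)$ in the ball of radius $2R+|\pi g|$. As in (a), their squared mutual distances exceed $s/2$, and the volume bound applies. $\square$

## 3 Approximate Optimality Conditions

For polyhedra $S,Q$ and $\lambda\in\mathbb R\cup\{+\infty\}$, write
$$P(\lambda)=\{\,u\in S\times Q\mid f(u)\le\lambda\,\}.$$
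A *$\delta$-certificate* is a pair of polyhedra $S\supseteq\Omega$, $Q\supseteq\Gamma$ such that $q\le1+\delta$ on $P(\gamma^*)$. Its *size* is the total number of defining inequalities. If (1) has value at most $\delta$ for some feasible value $\gamma$, then $(S,Q)$ is a $\delta$-certificate, because $\gamma\ge\gamma^*$.

We use the oracle $\Theta$ of [1, Section 3], with a fixed factor $\varepsilon\in(0,1]$. Its input consists of polytopes $S,Q$, a level $\lambda$ and a tolerance $\varepsilon'>0$. Let $\bar v=\sup_{P(\lambda)}q-1$. The oracle either certifies $\varepsilon\bar v\le\varepsilon'$, or returns $u\in P(\lambda)$ with $q(u)-1\ge\varepsilon\bar v$. Rescaling its input removes the dependence on $\varepsilon$.

**Lemma 3.1** *Let $\alpha,s>0$. One call to $\Theta$ either certifies that $q\le\alpha+2s$ on $P(\lambda)$, or yields $u\in P(\lambda)$ with $q(u)\ge\alpha+s$.*

*Proof:* Put $\rho=\sqrt{\alpha+s}$ and $m=\sup_{P(\lambda)}q$. Call $\Theta$ with $S/\rho$, $Q/\rho$, $\lambda/\rho$ and $\varepsilon'=\varepsilon s/\rho^2$, so that $\bar v=m/\rho^2-1$. The first answer gives $m\le\alpha+2s$. The second gives $u\in P(\lambda)$ with $q(u)/\rho^2-1\ge\varepsilon\bar v$. If $q(u)\ge\rho^2$, we return $u$. Otherwise $\bar v<0$, which certifies $m<\alpha+s$. $\square$

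We call this operation the *test*, and a point it returns a *test point*.

## 4 Conditions and Algorithms

Call a quadratic form $M$ on $\mathbb R^{2n}$ *admissible* if $M\ge q$. In that case $u\mapsto q(u)-M(u-\bar u)$ is concave for every $\bar u$.

To each test point $\bar u$ we attach a list $\mathcal M(\bar u)$ of nonnegative admissible forms. It consists of $|\pi\cdot|^2$ and at most one further form, which is specified in Sections 4.2 and 4.3. The results up to Theorem 4.1 hold for any choice of the second form.

The following procedure lowers a level $\lambda$ and refines $S$ and $Q$. Whenever $\lambda$ is finite, it keeps a *record*: a point $u\in X$ with $q(u)\ge\alpha$ and $f(u)=\lambda$.

**Subprocedure 4.1** (threshold $\alpha$, tolerance $s$, initial level $\lambda$)

a) If $\lambda=f_{\min}$, return. Otherwise run the test. If it certifies $q\le\alpha+2s$ on $P(\lambda)$, return.

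b) Let $\bar u$ be the test point. For each $M\in\mathcal M(\bar u)$ in turn, consider the compact convex sets
$$K_t=\{\,u\in S\times Q\mid q(u)-M(u-\bar u)\ge t\,\}$$
and perform the following two steps.

- b1) Minimize $f$ over $X\cap K_\alpha$. If the minimum is below $\lambda$, take it as the new $\lambda$ and a minimizer as the new record. If $\lambda=f_{\min}$, return.
- b2) If $K_{\alpha+s/2}\cap\{f\le\lambda\}$ is nonempty, find $p,p'\in\mathbb R^n$ such that every $(z,v)$ in this set satisfies
$$pz+p'v>\max_{x\in\Omega}px+\max_{w\in\Gamma}p'w.$$
Add the cut $pz\le\max_\Omega px$ to $S$ and the cut $p'v\le\max_\Gamma p'w$ to $Q$.

c) Go to a).

**Lemma 4.1** *Step b2) can always be performed. If $\bar u$ and $u$ are test points of one run and $\bar u$ comes first, then*
$$M(u-\bar u)>s/2\qquad\text{for all }M\in\mathcal M(\bar u).\tag{3}$$
*In particular, every run is finite.*

*Proof:* At step b2) we have $\lambda>f_{\min}$, and $f\ge\lambda$ on $X\cap K_\alpha$. Suppose that a point of $X\cap K_{\alpha+s/2}$ had $f\le\lambda$. Moving it slightly towards a minimizer of $f$ on $X$ would give a point of $X\cap K_\alpha$ with $f<\lambda$, a contradiction. So the compact convex sets $X$ and $K_{\alpha+s/2}\cap\{f\le\lambda\}$ are disjoint, and they can be strictly separated.

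The two cuts remove the second set from $S\times Q$, and $\lambda$ never increases. A later test point $u$ therefore satisfies $q(u)-M(u-\bar u)<\alpha+s/2$. Since $q(u)\ge\alpha+s$, this proves (3). Finiteness follows by taking $M=|\pi\cdot|^2$. $\square$

**Algorithm 1**

0. Take polytopes $S\supseteq\Omega$ and $Q\supseteq\Gamma$ contained in $RB$, with $R\ge1$. Add the cuts $dz\ge\min_\Omega dx$ and $ev\ge\min_\Gamma ew$. Set $s=1/8$ and $\gamma_{1/4}=+\infty$.
1. Run Subprocedure 4.1 with $\alpha=1$, starting from the level $\gamma_{2s}$ and its record, if any. Call the final level $\gamma_s$ and its record $u_s^+$. If $\gamma_s=f_{\min}$, stop.
2. Run Subprocedure 4.1 with $\alpha=1-4s$, starting from $\gamma_s$ and its record, if any. Call the final level $\beta_s$ and its record $u_s^-$.
3. Halve $s$ and go to 1.

Steps 1 and 2 form *phase $s$*. If the algorithm stops, then $u_s^+$ is feasible and minimizes $f$ over $X$, so it is optimal. This cannot happen when $f_{\min}<\gamma^*$, as is assumed in [1]. Each oracle call is followed by at most four cuts.

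### 4.1 The General Case

**Lemma 4.2** *At the end of phase $s$,*
$$q\le1+2s\ \text{ on }P(\gamma_s),\qquad f\ge\beta_s\ \text{ on }\{\,u\in S\times Q\mid q(u)>1-2s\,\},\tag{4}$$
$$\phi(-4s)\le\beta_s\le\gamma^*\le\gamma_s\le\phi(4s).\tag{5}$$

*Proof:* The first part of (4) is certified in step 1 and is preserved by further cuts. Step 2 ends either with $q\le1-2s$ on $P(\beta_s)$ or with $\beta_s=f_{\min}$. Both imply the second part, since step 0 ensures $f\ge f_{\min}$ on $S\times Q$.

Applying the second part to an optimal solution gives $\beta_s\le\gamma^*$. In particular $u_s^-$ exists, and so $\beta_s\ge\phi(-4s)$. The level $\gamma_s$ is a feasible value or $+\infty$, so $\gamma_s\ge\gamma^*$. Finally, no point of $X$ with $q\ge1+4s$ lies in $P(\gamma_s)$, so $\gamma_s\le\phi(4s)$. $\square$

Consider a phase $s\le1/16$. Let $P$ be the set $P(\gamma_{2s})$ at the start of this phase, and define $W$ by (2). By (4) we have $q\le1+4s$ on $P$, so Section 2.2 applies. All test points of the phase lie in $W$. Moreover, $\beta_{2s}\le f\le\gamma_{2s}$ on $W$. With
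$$\omega=\gamma_{2s}-\beta_{2s},$$
a quantity known to the algorithm, we obtain
$$|f(u)-\gamma^*|\le\omega,\qquad|f(u)-f(u')|\le\omega\qquad(u,u'\in W).\tag{6}$$

**Theorem 4.1** *Let $n\ge2$, let $\Omega$ and $\Gamma$ be compact and convex, and let (CRP) be feasible. For each $s=1/8,1/16,\dots$, within*
$$90\,(7R)^n\,s^{-(n-1)/2}$$
*oracle calls in total, Algorithm 1 either stops at an optimal solution or completes phase $s$. In the latter case (4) and (5) hold, and $(S,Q)$ is a $2s$-certificate.*

*If the algorithm does not stop, then $\beta_s\to\gamma^*$ and every cluster point of $\{u_s^-\}$ is optimal. If the instance is also regular, then $\gamma_s\to\gamma^*$ and every cluster point of the feasible sequence $\{u_s^+\}$ is optimal.*

*Proof:* By (3) and Lemma 2.2(a), a run in a phase $s\le1/16$ has at most $12(7R)^ns^{-(n-1)/2}$ test points. The same estimate holds for $s=1/8$, where the volume bound gives at most $(1+8R)^n$. Each run makes at most one further call. Summing over the phases gives the stated bound, because $26/(1-2^{-1/2})<90$.

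The points $u_s^-\in X$ satisfy $q(u_s^-)\ge1-4s$ and $f(u_s^-)=\beta_s\le\gamma^*$. Their cluster points are therefore optimal, and compactness gives $\beta_s\to\gamma^*$. The last assertion follows from (5). $\square$

In the next two subsections we define the second form in $\mathcal M(\bar u)$. It is used when $s\le1/16$, $\omega<\infty$, and either exactly one of $d,e$ vanishes or $de>0$. For a calm instance, (5) gives $\omega=O(s)$ as $s\to0$. From now on, constants in $O(\cdot)$ may depend on the instance and on $R$, but not on $s$ or on the oracle.

### 4.2 The Canonical DC Case

Let $e=0$ and $d\ne0$; the case $d=0$, $e\neq0$ is symmetric. Choose orthonormal coordinates with $d$ along the first axis, and write $u=(z,v)$ as
$$z=(\xi,y),\quad v=(\chi,\eta),\qquad\xi,\chi\in\mathbb R,\quad y,\eta\in\mathbb R^{n-1}.$$
Let $\theta$ be a unit vector with $\eta=|\eta|\theta$. Bars refer to $\bar u$, and $\Delta$ denotes a value at $u$ minus the value at $\bar u$. Put
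$$E=7s+R\omega/|d|,\qquad\kappa=68E^2/s,\qquad a=\max\{|\bar\eta|,s\},$$
and let $\Pi$ be the orthogonal projection of $\mathbb R^{n-1}$ onto $\bar\theta^\perp$. The second form is
$$M(\Delta u)=\frac{(\Delta\xi)^2}\kappa+\kappa(\Delta\chi)^2+\frac{a^2(\bar\theta\Delta y)^2}\kappa+\frac{\kappa(\bar\theta\Delta\eta)^2}{a^2}+a\,\big|\Pi(\Delta y+\Delta\eta/a)\big|^2.\tag{7}$$
It is admissible, by termwise comparison with
$$q(\Delta u)=\Delta\xi\,\Delta\chi+(\bar\theta\Delta y)(\bar\theta\Delta\eta)+(\Pi\Delta y)(\Pi\Delta\eta).$$

**Proposition 4.1** *Let $n\ge3$, let the instance be calm, and let exactly one of $d,e$ vanish. Then a run in phase $s$ has $O(s^{-(n-2)/2})$ test points.*

*Proof:* Take $e=0$ and $s$ small, so that $E$ and $\kappa$ are of order $s$. Fix $c\in(0,1)$, independent of $s$, with $c^2(5\kappa+24E)\le s/4$.

For $(z,v),(z',v')\in W$, the point $(z',v)$ lies in $P$, because $f$ does not depend on $v$. Hence $(z'-z)v\le7s$. Together with (6), this gives
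$$|\xi'-\xi|\le\omega/|d|\le E,\qquad\eta(y'-y)\le E.\tag{8}$$

First consider the test points with $|\eta|\le5E/c$. For these, $a$ is of order $s$, and (7) gives
$$M(\Delta u)\le O(s)\,\big|\Delta(\xi/s,\chi,y,\eta/s)\big|^2.$$
The vectors $(\xi/s,\chi,y,\eta/s)$ lie in a set of bounded diameter. By (3), there are $O(1)$ such test points.

Divide the other test points into classes $a_0\le|\eta|<(1+c)a_0$, where $a_0=(1+c)^j\,5E/c\le R$ and $j\ge0$. We claim that no two test points $\bar u,u$ of one class satisfy
$$|\Delta\chi|\le c,\qquad|\Delta y+\Delta\theta|\le c\sqrt{s/a_0}.\tag{9}$$
Suppose they do, with $\bar u$ the earlier one. By (8), $\bar\theta\Delta y\le E/a_0$ and $\theta\Delta y\ge-E/a_0$. Thus
$$-2E/a_0\le\Delta\theta\,\Delta y\le\tfrac14|\Delta y+\Delta\theta|^2\le E/a_0.$$
Using $|\Delta\theta|^2\le|\Delta y+\Delta\theta|^2-2\Delta\theta\Delta y$ and $\bar\theta\Delta y=\theta\Delta y-\Delta\theta\Delta y$, we get
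$$|\Delta\theta|^2\le5E/a_0\le c,\qquad a|\bar\theta\Delta y|\le4E.$$
Here $a=|\bar\eta|$. The ratio $m=|\eta|/a$ satisfies $|m-1|\le c$, and
$$\bar\theta\Delta\eta/a=m-1-\tfrac m2|\Delta\theta|^2,\qquad\Pi(\Delta y+\Delta\eta/a)=\Pi(\Delta y+\Delta\theta)+(m-1)\Pi\Delta\theta.$$
So $|\bar\theta\Delta\eta|/a\le2c$, and the last term of (7) is at most $24c^2E$. Altogether
$$M(\Delta u)\le17E^2/\kappa+c^2(5\kappa+24E)\le s/2.$$
This contradicts (3) and proves the claim.

Let $Y$ be the convex hull of the $y$-components of a nonempty class. By (8), each test point of the class satisfies
$$1-E/a_0\le\operatorname{dist}(y+\theta,Y)\le1.$$
Hence $y+\theta$ lies within $E/a_0=O(\sqrt{s/a_0})$ of the boundary of $Y+B\subseteq\mathbb R^{n-1}$. This boundary is the image of the sphere of radius $R+1$ under the nearest point map onto $Y+B$, which is nonexpansive. The points $y+\theta$ can therefore be covered by $O((a_0/s)^{(n-2)/2})$ sets of diameter $c\sqrt{s/a_0}$.

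Since $|\chi|\le R$ and (9) is excluded, the class has $O((a_0/s)^{(n-2)/2})$ members. For $n\ge3$ the sum over the classes is geometric, and it is $O(s^{-(n-2)/2})$. $\square$

### 4.3 The Case of Zero Discriminant

Let $de>0$. Let $A$ be the positive definite square root of
$$\frac{dd^{\mathsf T}}{de}+I-\frac{ee^{\mathsf T}}{|e|^2},$$
so that $A^2e=d$. Put $\sigma u=(Ax+A^{-1}w)/2$ and $\sigma^-u=(Ax-A^{-1}w)/2$. Then
$$q(u)=|\sigma u|^2-|\sigma^-u|^2,\qquad f(u)=2(Ae)(\sigma u).\tag{10}$$
In this subsection set
$$u_0=\frac{(e,d)}{\sqrt{de}},\qquad\nu=\bar u-u_0,\qquad E=28s+\frac\omega{\sqrt{de}},\qquad\kappa=\frac{68E^2}s.$$
Define $\ell(h)=(\sigma\nu)(\sigma h)/|\sigma\nu|^2$, with $\ell=0$ if $\sigma\nu=0$. The second form is
$$M(h)=|\sigma(h-\ell(h)\nu)|^2+\big(\kappa+|q(\nu)|\big)\ell(h)^2+\langle\nu,h\rangle^2/\kappa.$$
It is admissible because, writing $\ell=\ell(h)$,
$$q(h)=q(h-\ell\nu)+2\ell\langle\nu,h\rangle-\ell^2q(\nu).\tag{11}$$

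**Proposition 4.2** *Let $n\ge3$, let the instance be calm, and let $\gamma^*=2\sqrt{de}>0$. Then a run in phase $s$ has $O(s^{-(n-2)/2})$ test points.*

*Proof:* For small $s$, both $E$ and $\kappa$ are of order $s$. Fix $c\in(0,1/14]$, independent of $s$, with $4c^2(s+\kappa+E)\le s/4$.

We have $f(u_0)=\gamma^*$ and
$$q(u-u_0)=q(u)-1-\frac{f(u)-\gamma^*}{\sqrt{de}}.$$
Write $\sigma(u-u_0)=r\theta$ with $r\ge0$ and $|\theta|=1$. By (6) and (10), every $u\in W$ satisfies
$$|q(u-u_0)|\le E,\qquad r\,|(Ae)\theta|\le\omega/2.\tag{12}$$

For two test points with $r\le\sqrt s$, Lemma 2.1 and (10) give $|\sigma^-(u-u')|^2\le32s$. So these test points form a set of diameter $O(\sqrt s)$. By (3) with the form $|\pi\cdot|^2$, there are $O(1)$ of them.

Divide the other test points into classes $r_0\le r<(1+c)r_0$, where $r_0=(1+c)^j\sqrt s=O(1)$ and $j\geq0$. Suppose that two test points $\bar u,u$ of one class, with $\bar u$ the earlier one, satisfy $|\theta-\bar\theta|\le c\sqrt s/r_0$. Put $h=u-\bar u$. Then $\ell=(r/\bar r)\theta\bar\theta-1$, so
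$$|\ell|\le2c,\qquad|\sigma(h-\ell\nu)|=r\,|\theta-(\theta\bar\theta)\bar\theta|\le2c\sqrt s.$$
Substituting
$$2\langle\nu,h\rangle=q(u-u_0)-q(\nu)-q(h)\tag{13}$$
into (11), and using (12), we obtain
$$(1+\ell)q(h)=q(h-\ell\nu)+\ell\big(q(u-u_0)-q(\nu)\big)-\ell^2q(\nu)\le12cE.$$
Hence $q(h)\le E$. Lemma 2.1 gives $q(h)\ge-E$, so (13) yields $|\langle\nu,h\rangle|\le3E/2$. Therefore
$$M(h)\le4c^2(s+\kappa+E)+\frac{9E^2}{4\kappa}\le s/2,$$
contrary to (3).

Thus the directions $\theta$ in a class have mutual distances greater than $c\sqrt s/r_0$. By (12), they lie within $O(\sqrt s/r_0)$ of the $(n-2)$-dimensional unit sphere orthogonal to $Ae$. The class therefore has $O((r_0/\sqrt s)^{n-2})$ members. Summing over the classes proves the assertion. $\square$

### 4.4 The Rate for Calm Problems

Define
$$k(d,e,\gamma)=\begin{cases}n-1&\text{if }d\ne0,\ e\ne0\text{ and }\gamma^2>4de,\\ n-2&\text{otherwise.}\end{cases}$$

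**Theorem 4.2** *Under the assumptions of Theorem 4.1, suppose that $n\ge3$, that $\gamma^*>0$, and that the instance is calm. Put $k=k(d,e,\gamma^*)$. As $\delta\downarrow0$, within $O(\delta^{-k/2})$ oracle calls and cuts, Algorithm 1 either stops at an optimal solution or produces a $\delta$-certificate, a feasible point $u^+$ and a number $\beta$ with*
$$\beta\le\gamma^*\le f(u^+)\le\beta+\delta.$$

*Proof:* By (4), (5) and calmness, it suffices to complete a phase with $s$ of order $\delta$. If $k=n-1$, apply Theorem 4.1.

If $k=n-2$, each run in phase $s$ has $O(s^{-(n-2)/2})$ test points. This follows from Proposition 4.1 if $d=0$ or $e=0$; they cannot both vanish, since $\gamma^*>0$. It follows from Proposition 4.2 if $(\gamma^*)^2=4de$. If $(\gamma^*)^2<4de$, it follows from Lemma 2.2(b), (3), (6) and $\omega=O(s)$. The sum over the phases is geometric because $n\ge3$. $\square$

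## 5 Lower Bounds

Call an instance *standard* if it is regular, $\gamma^*>0$, and $\Omega,\Gamma$ are compact convex sets with the origin in their interiors. With $C=\Gamma^*$, such an instance satisfies conditions (5)–(9) of [1] and the interior point assumptions of its subprocedures.

Fix $n\ge3$, $(d,e)\ne0$ and $\gamma>0$. By symmetry we may assume $d\ne0$. Choose $w_0$ linearly independent of $d$, with $ew_0=\gamma/2$ if $e\ne0$. Then choose $x_0$ and $\zeta$ with
$$x_0w_0=1,\qquad dx_0+ew_0=\gamma,\qquad d\zeta=0,\qquad w_0\zeta=1.$$
Below, $U$ is a small closed ball centred at $x_0$, and $U'$ is the concentric ball of half the radius.

**Lemma 5.1** *Consider an instance with $\gamma^*=\gamma$. Let $H$ be smooth with positive definite Hessian on $U$, and suppose $\{z\in U\mid H(z)\le0\}\subseteq\Omega$. There is $c_1>0$ such that the following holds for all small $\delta>0$.*

*Let $x_1,\dots,x_N\in U'$ have mutual distances at least $c_1\sqrt\delta$ and satisfy $H(x_i)\le\delta$. Suppose there are $w_i\in\Gamma$ with*
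$$x_iw_i=1,\qquad dx_i+ew_i\le\gamma,\qquad w_i\zeta>1/2.$$
*Then every $\delta$-certificate has size at least $N$.*

*Proof:* Put $z_i=x_i+2\delta\zeta$. Then $f(z_i,w_i)\le\gamma$ and $z_iw_i>1+\delta$. So in a $\delta$-certificate each $z_i$ violates an inequality of $S$.

By strong convexity there is $c>0$ such that, for $i\neq j$,
$$H\big(\tfrac{z_i+z_j}2\big)\le O(\delta)-c|x_i-x_j|^2.$$
For large $c_1$ and small $\delta$, the midpoint therefore lies in $\Omega$. Hence no linear inequality valid for $\Omega$ is violated by both $z_i$ and $z_j$. $\square$

### 5.1 Calm Problems

**Theorem 5.1** *For every $n\ge3$, $(d,e)\ne0$ and $\gamma>0$, there are a calm standard instance with objective $dx+ew$ and optimal value $\gamma$, and a constant $c>0$, with the following property. For all small $\delta>0$, every $\delta$-certificate has size at least $c\,\delta^{-k(d,e,\gamma)/2}$.*

*Proof:* For $\mu\ge0$ put $\rho=1-\mu\gamma+\mu^2de$ and
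$$G_\mu(x,w)=xw-1-\mu(dx+ew-\gamma)=(x-\mu e)(w-\mu d)-\rho.$$
Fix $\mu>0$ so small that $\rho>0$ and $G_\mu$ is negative at $(0,0)$, $(x_0,0)$ and $(0,w_0)$. The vector $p=w_0-\mu d$ is linearly independent of $d$, and $p(x_0-\mu e)=\rho$.

*Step 1: a family of instances.* Let $H$ be any smooth function near $x_0$ with
$$H(x_0)=0,\qquad\nabla H(x_0)=p,\qquad\nabla^2H(x_0)\succ0.\tag{14}$$
Near $x_0$ define
$$D(x)=\nabla H(x)(x-\mu e),\qquad w(x)=\mu d+\frac{\rho\nabla H(x)}{D(x)},\qquad F(x)=dx+ew(x)-\gamma.$$
Then $D(x_0)=\rho$, $w(x_0)=w_0$ and $F(x_0)=0$. Take $U$ so small that $\nabla^2H\succ0$, $D>0$ and $w(x)\zeta>1/2$ on $U$. With $\Sigma=\{x\in U\mid H(x)=0\}$ and a small $r>0$, put
$$\Omega=\operatorname{conv}\big(\{z\in U\mid H(z)\le0\}\cup rB\big),\qquad\Gamma=\operatorname{conv}\big(w(\Sigma)\cup rB\big).\tag{15}$$

For $x\in\Sigma$ and $z\in U$ with $H(z)\le0$, convexity gives
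$$G_\mu(z,w(x))=\frac{\rho\,\nabla H(x)(z-x)}{D(x)}\le0,\tag{16}$$
with equality at $z=x$. If $U$ and $r$ are small, $G_\mu$ is negative on the other pairs of generating points in (15). Since $G_\mu$ is affine in each argument, $G_\mu\le0$ on $X$. Hence $\phi(\delta)\ge\gamma+\delta/\mu$ for all $\delta\in\mathbb R$. As $(x_0,w_0)$ is feasible, $\gamma^*=\gamma$.

Since $p$ and $d$ are independent, there is a smooth curve $z(t)$ in $\Sigma$ with $z(0)=x_0$ and $d\,z'(0)=1$. By (16), $G_\mu(z(t),w_0)=O(t^2)$. Thus
$$f(z(t),w_0)=\gamma+t+O(t^2),\qquad z(t)w_0=1+\mu t+O(t^2).$$
It follows that $\phi(\delta)\le\gamma+O(\delta)$ as $\delta\downarrow0$. The instance is therefore calm and standard.

Every point of $Z=\{x\in\Sigma\cap U'\mid F(x)=0\}$ satisfies $xw(x)=1$ and $dx+ew(x)=\gamma$. By Lemma 5.1, it remains to choose $H$ so that $Z$ contains a smooth manifold of dimension $k(d,e,\gamma)$. For this purpose, write
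$$F=\frac{\nabla H\,V}D,\qquad V(x)=\rho e+(dx+\mu\,de-\gamma)(x-\mu e).$$
Put $V_0=V(x_0)$; then $pV_0=0$. The derivative of $\nabla H\,V$ at $x_0$ in the direction $h$ is
$$h\,\nabla^2H(x_0)V_0+\rho\,dh+(dx_0+\mu\,de-\gamma)\,ph.\tag{17}$$

*Step 2: dimension $n-2$.* Take
$$H(x)=p(x-x_0)+\Lambda|x-x_0|^2\tag{18}$$
and a vector $h$ with $ph=0$, $dh=1$. Then (17) equals $2\Lambda hV_0+\rho$, which is positive for small $\Lambda>0$. So $F|_\Sigma$ has nonzero differential at $x_0$, and $Z$ is a manifold of dimension $n-2$ near $x_0$.

*Step 3: dimension $n-1$.* Suppose that $e\ne0$ and $\gamma^2>4de$. Then $dx_0=\gamma/2$, and
$$dV_0=\rho\,de-(\gamma/2-\mu\,de)^2=de-\gamma^2/4<0.$$
Thus the vector field $V$ is transversal at $x_0$ to the hyperplane $\{dx=\gamma/2\}$. Define $H$ by (18) on this hyperplane only, and extend it to be constant along the flow of $V$. The result is a smooth function near $x_0$ with $\nabla H\,V=0$ identically.

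We check (14). The vectors $\nabla H(x_0)$ and $p$ agree as linear forms on $d^\perp$, and both vanish on $V_0$, so they are equal. The Hessian at $x_0$, restricted to $d^\perp$, is $2\Lambda I$. Since (17) vanishes for every $h$, the vector $\nabla^2H(x_0)V_0$ does not depend on $\Lambda$, and
$$V_0\nabla^2H(x_0)V_0=-\rho\,dV_0=\rho(\gamma^2/4-de)>0.$$
By the Schur complement criterion, the Hessian is positive definite for large $\Lambda$. So (14) holds, $F$ vanishes identically, and $Z=\Sigma\cap U'$ has dimension $n-1$. $\square$

**Remark 5.1** Theorems 4.2 and 5.1 establish the table in the introduction. The lower bound holds even if the cuts are chosen with full knowledge of $\Omega$ and $\Gamma$. It is also a lower bound on oracle calls for every method that starts from fixed polyhedra, adds a bounded number of cuts per call, and uses the stopping test based on (1). This covers the algorithms of [1] when they are started from polytopes.

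### 5.2 The Role of Calmness

**Theorem 5.2** *Let $n\ge3$, $(d,e)\ne0$ and $\gamma>0$, and let $m\ge3$ be an odd integer. There are a standard instance with objective $dx+ew$ and optimal value $\gamma$, and a constant $c>0$, with the following property. For all small $\delta>0$, every $\delta$-certificate has size at least $c\,\delta^{-(n-1)/2+1/m}$.*

*Proof:* Use the definitions of the preceding proof with $\mu=0$, $\rho=1$, and $H$ as in Step 2. Then $F|_\Sigma$ again has nonzero differential at $x_0$. Put $\tilde H=H-F^m$, which has the same Hessian as $H$ at $x_0$. Shrink $U$ so that $\nabla^2\tilde H\succ0$ and $1/2\le D\le2$ on $U$. Define $\Gamma$ by (15), and put
$$\Omega_0=\{z\in U\mid\tilde H(z)\le0\},\qquad\Omega=\operatorname{conv}(\Omega_0\cup rB).$$

We first show that $\gamma^*=\gamma$. Fix $z\in\Omega_0$ and put $t=\max\{F(z),0\}$. Let $L$ be a Lipschitz constant of $x\mapsto ew(x)$ near $x_0$. For $x\in\Sigma$,
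$$zw(x)-1=\frac{H(z)-\Lambda|z-x|^2}{D(x)}\le2t^m-\frac\Lambda2|z-x|^2,\tag{19}$$
$$dz+ew(x)-\gamma\ge F(z)-L|z-x|.$$
With the multiplier $\mu_z=4t^{m-1}$ we obtain
$$G_{\mu_z}(z,w(x))\le-2t^m-\frac\Lambda2|z-x|^2+4Lt^{m-1}|z-x|\le-2t^m+\frac{8L^2}\Lambda t^{2m-2}.$$
This is nonpositive if $U$ is small, because $m>2$. If $U$ and $r$ are small, then, uniformly in $z$, the function $G_{\mu_z}$ is negative on all generating pairs that involve a point of $rB$. Hence $G_{\mu_z}\le0$ on
$$X_z=\operatorname{conv}(\{z\}\cup rB)\times\Gamma.$$

If $t>0$, it follows that every feasible point of $X_z$ has $f\ge\gamma$. If $t=0$, then $q\le1$ on $X_z$, and a feasible point is a convex combination of generating pairs with $q=1$. By (19), the only possible such pair is $(z,w(z))$ with $z\in\Sigma$. In that case $0=H(z)\le F(z)^m\le0$, so $f=\gamma$. The sets $X_z$ cover $X$, and $(x_0,w_0)$ is feasible. Thus $\gamma^*=\gamma$.

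Arbitrarily close to $x_0$ there are points $x\in\Sigma$ with $F(x)>0$. They are interior to $\Omega$ and satisfy $xw(x)=1$. Scaling $x$ up slightly gives points of $X$ with $q>1$ and with $f$ arbitrarily close to $\gamma$. So the instance is regular, and hence standard.

Finally, every point of
$$Z_\delta=\{\,x\in\Sigma\cap U'\mid-\delta^{1/m}\le F(x)\le0\,\}$$
satisfies $\tilde H(x)\le\delta$, $xw(x)=1$ and $dx+ew(x)\le\gamma$. Since $F$ is a local coordinate on the $(n-1)$-dimensional manifold $\Sigma$, the set $Z_\delta$ contains at least $c\,\delta^{1/m-(n-1)/2}$ points with mutual distances at least $c_1\sqrt\delta$. Lemma 5.1, applied to $\tilde H$, completes the proof. $\square$
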